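# ORBIT HOPFIELD CAPACITY FROM ONE ODDS INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The capacity theorem for Group-Orbit Modern Hopfield Networks guarantees that a noisy query is assigned to its orbit after $T$ inexact updates. The existing derivation certifies contraction toward the orbit with a normal-bundle atlas, derivatives of the nearest-point projection, and third posterior moments. We prove the theorem, together with a computable contraction certificate, from one elementary inequality: reweighting a distribution by factors in $[1,e^s]$ multiplies odds by at most $e^s$. The proof never differentiates the update and uses no differential geometry. It retains the original thresholds and numerical error terms and applies to arbitrary compact memories. With a fine enough net, the new certificate admits every Haar bank that the atlas admits.

## 1 INTRODUCTION

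Anonymous (2026), cited below as [G], extend modern Hopfield networks (Ramsauer et al., 2021) to memories that are orbits of a compact group. Their main result is a capacity certificate (Theorem 4, stated formally as Theorem D.4). If the update contracts a tube around each orbit and the free-energy gap is large enough, then retrieval succeeds with high probability. However, obtaining the contraction constants is laborious. It takes up Appendix C of [G], which runs to 55 numbered equations and is most of the derivation.

The inequality to be certified is $d_a(F(x))\le b_a+\kappa d_a(x)$, where $F$ is the update and $d_a$ is the distance to orbit $a$. The approach of [G] treats $\kappa$ as a bound on a derivative. Tangent directions must then be projected out, and the projected derivative must be controlled between grid points. This requires charts, normal frames, and second derivatives of $F$.

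We instead fix $\kappa$ and solve for the bias. The least valid $b_a$ is the maximum of the scalar function $d_a\circ F-\kappa d_a$ over the tube. This function already ignores motion along the orbit, and it is Lipschitz, so a finite net estimates its maximum. The mesh error goes into the bias, which the theorem allows anyway. Both the Lipschitz bound and the retrieval step follow from the same comparison of odds.

The paper makes three contributions.

- **One estimate.** Lemma 1 gives the retrieval radius, the Lipschitz bound for the update, and the propagation of backend errors.
- **Contraction without an atlas.** Proposition 1 treats sampled and continuous banks together and is optimal up to its mesh error.
- **The full theorem under fewer hypotheses.** Theorem 3 contains Theorem 4 of [G] and needs no smoothness, positive reach, or group structure.

## 2 RELATED WORKS

The closest work is [G], and we know of no other proof of its capacity theorem. The model and the form of the guarantees come from that paper. So do three short steps that we retain and prove again: unrolling the distance recursion, bounding the Gaussian norm, and the entropy estimate. For point memories, Ramsauer et al. (2021) prove local contraction through Jacobian bounds, and Villatoro (2026) certifies basins through energy sublevel sets.

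Neither of our tools is new. Lemma 1 is a standard property of Hilbert's projective metric (Birkhoff, 1957). Atar & Zeitouni (1997) compare that metric with total variation, and Cohen & Fausti (2023) give the sharp comparison. Checking a Lyapunov inequality on a grid with a Lipschitz margin is established practice in control (Bobiti & Lazar, 2016; Berkenkamp et al., 2017). Moreover, [G] uses such a margin on the orbit itself in its Eq. (C.41), and notes that symmetry reduces the set to be covered. Our observation is that this margin, applied on the whole tube after subtracting $\kappa d_a$, makes the rest of the atlas construction unnecessary.

## 3 ORBIT RETRIEVAL AS REWEIGHTING

### 3.1 Sampled and continuous update

A *bank* consists of $M\ge2$ compact sets $\mathcal M_a\subset\mathbb R^d$, probability measures $\nu_a$ on them, and priors $\pi_a>0$. In a *sampled bank* the sets are finite. In a *Haar bank*, $\mathcal M_a=\rho(G)\xi^a$ for an orthogonal representation $\rho$ of a compact group $G$, and $\nu_a$ is the image of normalized Haar measure.

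Write $d_a(x)=\min_{y\in\mathcal M_a}\|x-y\|$, and let $D>0$ bound the diameter of $\bigcup_a\mathcal M_a$. In [G] all stored points have norm at most $R$. **Taking $D=2R$ in Theorems 1–3 gives the constants of [G].**

For $\beta>0$, define the logits and the joint posterior on label–point pairs by

$$u_a(x)=\log\Big(\pi_a\int e^{\beta\langle z,x\rangle}\,\nu_a(dz)\Big),\qquad p_x(a,dz)=\frac{\pi_a e^{\beta\langle z,x\rangle}\,\nu_a(dz)}{\sum_j e^{u_j(x)}}. \tag{1}$$

Let $P_x(a)$ be the probability of label $a$, and let $\mu_a(x)$ be the conditional mean of $z$ given that label. The update and the clean free-energy gap are

$$F(x)=\mathbb E_{p_x}[z]=\sum_aP_x(a)\mu_a(x),\qquad \Lambda_\star=\min_a\inf_{y\in\mathcal M_a}\log\frac{P_y(a)}{1-P_y(a)}. \tag{2}$$

An implementation runs $x_{t+1}=\widetilde F_t(x_t)$. At step $t$ it reports $\widetilde P_t$, the softmax of approximate logits at $x_t$.

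### 3.2 The odds inequality

**Lemma 1 (Odds comparison).** *Let $p$ be a probability measure, let $f$ be measurable with values in an interval of length $s$, and let $p'$ be the probability measure proportional to $e^fp$. Then*

$$\frac{p'(A^c)}{p'(A)}\le e^{s}\,\frac{p(A^c)}{p(A)}\qquad\text{whenever }p(A)>0. \tag{3}$$

*Consequently, every random vector $X$ whose range has diameter at most $D$ satisfies*

$$\|\mathbb E_{p'}X-\mathbb E_pX\|\le Ds/4. \tag{4}$$

Moving the query and perturbing the logits are both reweightings of this kind. Appendix A proves the lemma.

## 4 RETRIEVAL AND CAPACITY GUARANTEES

Fix $0<\varepsilon<1$ and set

$$r_{\rm ret}(\zeta)=\frac{\Lambda_\star-2\zeta-\log((1-\varepsilon)/\varepsilon)}{\beta D}. \tag{5}$$

**Theorem 1 (Retrieval tube).** *Let $\widetilde P$ be the softmax of logits satisfying $|\widetilde u_j-u_j(x)|\le\zeta$ for all $j$. If $d_a(x)<r_{\rm ret}(\zeta)$, then $\widetilde P(a)>1-\varepsilon$.*

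It therefore suffices to bring the state close to its memory. The next result supplies the constants that control this distance.

**Proposition 1 (Net certificate for contraction).** *Fix a label $a$ and numbers $r,\kappa>0$. Let $\mathcal C$ be a finite subset of the tube $\mathcal T_a=\{x:d_a(x)\le r\}$ that comes within distance $h$ of every point of $\mathcal T_a$. Put*

$$L=\kappa+\frac{\beta D^2}{4},\qquad b_a=\max_{c\in\mathcal C}\big[d_a(F(c))-\kappa d_a(c)\big]+Lh. \tag{6}$$

*Then $b_a\ge0$ and*

$$d_a(F(x))\le b_a+\kappa d_a(x)\qquad\text{for all }x\in\mathcal T_a. \tag{7}$$

*Moreover, $b_a$ exceeds the least constant for which (7) holds by at most $Lh$. For a Haar bank, the same conclusions hold when $\mathcal C$ is such a net of the single closed ball $\overline B(\xi^a,r)$.*

The certificate needs only finitely many values of $F$ and $d_a$. Upper enclosures may replace the bracketed values, with their error added to the bias. Appendix B gives the proof.

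For nonnegative $b_a$ and $e_t$, say that the implementation *contracts at $a$* if

$$d_a(\widetilde F_t(x))\le\min\{r,\ b_a+e_t+\kappa d_a(x)\}\qquad\text{for all }x\in\mathcal T_a,\ 0\le t<T. \tag{8}$$

This follows from (7) whenever $\|\widetilde F_t-F\|\le e_t$ on the tube and $b_a+e_t+\kappa r\le r$. It is also immediate from hypotheses (D.26)–(D.27) of [G]. The theorems below accept any constants satisfying (8), however they were obtained.

Suppose that the logits at step $T$ have error at most $\zeta_T$. A *noisy query for $a$* is $x_0=y_0+\eta_0$, where $y_0\in\mathcal M_a$, $\eta_0\sim\mathcal N(0,\Sigma_0)$, and $\|\Sigma_0\|_2\le\sigma^2$ with $\sigma>0$. Define

$$B_{a,T}=\sum_{t=0}^{T-1}\kappa^{T-1-t}(b_a+e_t),\qquad \tau=\inf\{t\ge0:\widetilde P_t(a)>1-\varepsilon\}. \tag{9}$$

**Theorem 2 (Gaussian failure bound).** *Suppose that the implementation contracts at $a$ and that $r_a=\min\{r,\ \kappa^{-T}(r_{\rm ret}(\zeta_T)-B_{a,T})\}$ is positive. Then every noisy query for $a$ satisfies*

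$$\Pr(\tau>T)\le\Pr\big(\chi_d^2\ge r_a^2/\sigma^2\big). \tag{10}$$

**Theorem 3 (Capacity certificate).** *Suppose that the implementation contracts at every label. For $0<\delta<1$, define $q_\delta>0$ by $\Pr(\chi^2_d>q_\delta^2)=\delta$, and put $\Gamma_T=\kappa^T\sigma q_\delta+\max_aB_{a,T}$. If*

$$r\ge\sigma q_\delta\qquad\text{and}\qquad\Lambda_\star>\log\frac{1-\varepsilon}{\varepsilon}+\beta D\,\Gamma_T+2\zeta_T, \tag{11}$$

*then, for every label $a$ and every noisy query for $a$,*

$$\Pr(\tau\le T)\ \ge\ \Pr\big(\widetilde P_T(a)>1-\varepsilon\big)\ \ge\ 1-\delta. \tag{12}$$

Theorems 1–3 contain Theorems 2–4 of [G], respectively. In a prescribed family of banks, every size $M$ that passes the test is thus a lower bound on the capacity. The dependence on $M$ can be made explicit.

**Corollary 1 (Explicit bank size).** *Assume unit-norm memories and uniform priors, and set*

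$$\Delta=\min_{a\ne j}\ \min_{y\in\mathcal M_a,\,z\in\mathcal M_j}(1-\langle y,z\rangle),\qquad H=\sup_{a,\,y\in\mathcal M_a}\Big(-\log\int e^{-\beta\|z-y\|^2/2}\,\nu_a(dz)\Big).$$

*The second inequality in (11) holds whenever*

$$M<1+\frac{\varepsilon}{1-\varepsilon}\exp\big[\beta(\Delta-D\Gamma_T)-H-2\zeta_T\big]. \tag{13}$$

*If there are $c,t_0>0$ with $\nu_a(\overline B(y,t))\ge ct^q$ for all $a$, all $y\in\mathcal M_a$, and all $0<t\le t_0$, then $H\le\frac q2\log\beta+\frac12-\log c$ for $\beta\ge t_0^{-2}$.*

This recovers Eq. (29) of [G] and its dimension estimate. Appendix C proves the three theorems and the corollary.

## 5 COMPARISON WITH THE ATLAS CERTIFICATE

### 5.1 What is removed

| Step | Argument in [G] | Argument here |
|---|---|---|
| Readout | Lipschitz bounds for logits and log-sum-exp, then logit errors | One use of (3) |
| Variation between grid points | Covariance Jacobian, its derivative, third moments, posterior ratios | One use of (4) |
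| Motion along the orbit | Reach, charts, normal frames, projection derivatives, output-tube test | No argument needed |
| Contraction inequality | Three-factor perturbation bound and integration along normals | Maximum of one scalar function |
| Sampled and smooth orbits | Two certificates | One certificate |

Table 1: Ingredients of the two derivations.

### 5.2 No certified Haar bank is lost

Suppose that the atlas of [G] admits a Haar bank with parameters $r$ and $\kappa$. By equivariance, its bias (C.41) equals $\widehat b_a=d_a(F(\xi^a))+\beta R^2h_M$, where $h_M>0$ is the mesh of a net on the orbit. Its contraction coefficient does not depend on $h_M$. Letting $h_M\to0$ in the atlas inequality shows that (7) holds with bias $d_a(F(\xi^a))$.

Proposition 1 therefore gives $b_a\le\widehat b_a$ as soon as $Lh\le\beta R^2h_M$. A smaller bias preserves both $b_a+e_t+\kappa r\le r$ and (11), so the net admits the bank with all other parameters unchanged. This comparison is our only use of a result of [G], and none of our proofs depends on it.

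### 5.3 A tube wider than the reach

Let $\mathrm{SO}(2)$ rotate the last two coordinates of $\mathbb R^3$. Store $\xi^\pm=(\pm c,s,0)$ with equal priors, where $0<s\le0.1$ and $c=\sqrt{1-s^2}$. Both orbits are circles of reach $s$, so the atlas requires $r<s$.

Take $\beta=20$, $r=0.9$, $D=2$, and exact arithmetic. The first coordinate of $F(x)$ is $c\tanh(\beta cx^{(1)})$, and the other two lie in the disc of radius $s$. On $\mathcal T_\pm$ we have $\pm\beta cx^{(1)}\ge20c(c-0.9)\ge1.8$. Hence

$$d_\pm(F(x))\le2e^{-3.6}+s<0.16.$$

So (8) holds with $b_\pm=0.16$ and $\kappa=0.1$. If $\sigma q_\delta\le0.9$, then $\beta D\Gamma_1\le10$, while $\Lambda_\star=2\beta c^2\ge39.6$. Theorem 3 certifies one-step retrieval with $\varepsilon=10^{-12}$, however small the reach is.

## 6 CONCLUSION

The orbit capacity theorem follows from an odds comparison, a finite net, and a scalar recursion. The simplification concerns the proof and its hypotheses, and we claim no gain in running time. Like the covers in [G], the net can be exponentially large in the dimension, and a global Lipschitz constant may require a finer mesh than local remainders do. For sampled banks, the net matches a previously certified bias only up to the arbitrarily small term $Lh$, although Theorem 3 accepts the earlier constants directly. As in [G], the certificate is sufficient and bank-specific.

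## AI USE STATEMENT

An AI model wrote this paper. The proofs use no computer calculations and have not been machine-checked.

## A ODDS COMPARISON AND BACKEND ERRORS

*Proof of Lemma 1.* Adding a constant to $f$ leaves $p'$ unchanged, so assume $0\le f\le s$. Then $\int_{A^c}e^f\,dp\le e^sp(A^c)$ and $\int_Ae^f\,dp\ge p(A)$. Dividing gives (3).

If $0<p(A)<1$, applying (3) to $A$ and to $A^c$ shows that the log-odds of $A$ move by at most $s$. The logistic function is $\frac14$-Lipschitz, so $|p'(A)-p(A)|\le s/4$. Events of probability $0$ or $1$ keep their probability. For a unit vector $v$, the variable $\langle v,X\rangle$ lies in some interval $[c,c+D]$, and its mean is $c+\int_c^{c+D}\Pr(\langle v,X\rangle>t)\,dt$. This mean therefore moves by at most $Ds/4$, which proves (4). □

**Backend errors.** The lemma also supplies $e_t$ from per-orbit error bounds. Suppose that $\widetilde F_t=\sum_j\widetilde P_t(j)\widetilde\mu_j$, with logit errors at most $\zeta_t$ and $\|\widetilde\mu_j-\mu_j\|\le m_t$. The $\mu_j$ lie in the convex hull of the memories, which has diameter at most $D$. Apply (4) on the set of labels, with $X(j)=\mu_j$ and $s=2\zeta_t$. The triangle inequality then gives

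$$\|\widetilde F_t-F\|\le m_t+D\min\{1,\zeta_t/2\}.$$

For $D=2R$, this is no larger than the bound (B.29) of [G].

## B CONTRACTION CERTIFICATE

*Proof of Proposition 1.* The measure $p_x$ is obtained from $p_{x'}$ by reweighting with $f=\beta\langle z,x-x'\rangle$. These values lie in an interval of length $\beta D\|x-x'\|$, so $F$ is $\beta D^2/4$-Lipschitz by (4). Since $d_a$ is $1$-Lipschitz, $\varphi=d_a\circ F-\kappa d_a$ is $L$-Lipschitz. Hence

$$\max_{\mathcal T_a}\varphi\ \le\ \max_{\mathcal C}\varphi+Lh=b_a\ \le\ \max_{\mathcal T_a}\varphi+Lh. \tag{B.1}$$

The number $\max_{\mathcal T_a}\varphi$ is the least constant for which (7) holds. It is nonnegative because $\varphi\ge0$ on $\mathcal M_a$.

In a Haar bank, the substitution $z\mapsto\rho(g)z$ preserves every $\nu_j$, so (1) and orthogonality give $F(\rho(g)x)=\rho(g)F(x)$. As $d_a$ is $G$-invariant, so is $\varphi$. The tube is the union of the $G$-translates of $\overline B(\xi^a,r)$, so $\varphi$ has the same maximum on that ball as on the tube. □

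## C RETRIEVAL AND CAPACITY PROOFS

*Proof of Theorem 1.* Let $y\in\mathcal M_a$ be any point nearest to $x$, and reweight $p_y$ with

$$f(j,z)=\beta\langle z,x-y\rangle+\widetilde u_j-u_j(x).$$

By (1), label $j$ receives mass proportional to $e^{\widetilde u_j}$, so the new label distribution is $\widetilde P$. The values of $f$ lie in an interval of length $\beta Dd_a(x)+2\zeta$. Under $p_y$, the odds against label $a$ are at most $e^{-\Lambda_\star}$. Thus (3) and (5) give

$$\frac{1-\widetilde P(a)}{\widetilde P(a)}\le e^{\beta Dd_a(x)+2\zeta-\Lambda_\star}<\frac{\varepsilon}{1-\varepsilon}.\qquad\square$$

*Proof of Theorems 2 and 3.* Write $\eta_0=\Sigma_0^{1/2}w$ with $w$ standard Gaussian. Then $d_a(x_0)\le\sigma\|w\|$ and $\|w\|^2\sim\chi_d^2$. When $\sigma\|w\|\le r$, condition (8) keeps every iterate in the tube, and applying it $T$ times gives

$$d_a(x_T)\le\kappa^T\sigma\|w\|+B_{a,T}. \tag{C.1}$$

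If the right side is also below $r_{\rm ret}(\zeta_T)$, then $\widetilde P_T(a)>1-\varepsilon$ by Theorem 1.

Both requirements hold when $\sigma\|w\|<r_a$, which proves Theorem 2. Condition (11) says that $\sigma q_\delta\le r$ and $\Gamma_T<r_{\rm ret}(\zeta_T)$. Under it, both requirements hold when $\|w\|\le q_\delta$. This event has probability $1-\delta$, which proves Theorem 3. □

*Proof of Corollary 1.* Let $y\in\mathcal M_a$. For unit vectors, $\langle z,y\rangle=1-\|z-y\|^2/2$, so $Me^{u_a(y)}\ge e^{\beta-H}$. For $j\ne a$, we have $Me^{u_j(y)}\le e^{\beta(1-\Delta)}$. Therefore

$$\Lambda_\star\ge\beta\Delta-H-\log(M-1),$$

and (13) implies the second inequality in (11). For the last claim, restrict the integral defining $H$ to $\overline B(y,\beta^{-1/2})$. It is then at least $e^{-1/2}c\,\beta^{-q/2}$. □
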